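\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2cm]{geometry}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{}
\renewcommand{\theassumption}{A\arabic{assumption}}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\prob}{\mathsf{P}}
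\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fhat}{\widehat{f}}
\DeclareMathOperator{\dist}{dist}

\title{Confidence intervals for sample-conditionally\\ calibrated predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Venn-Abers predictors and the calibrated confidence intervals of Gavrilopoulos and Ziegel cover a prediction that is calibrated on average over the calibration set.
We strengthen this guarantee to exact calibration conditionally on the observed data.
Our intervals are centered at an in-sample calibrated prediction, such as the isotonic regression fit, and have a random radius.
They are distribution-free and apply to real-valued responses with a finite mean.
For isotonic calibration on $n$ iid points, their expected width is $O(\sqrt{\log(n/\delta)/n})$ times the range of the responses, outside an event of probability $\delta$.
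Outside the same event, their conditional coverage equals one if the response is bounded or obeys a known moment bound.
For bounded responses and $\delta\le1/n$, the width is minimax optimal up to a constant.
Among methods that match the accuracy rate of isotonic regression, the width must be at least of order $n^{-1/3}$ if the interval is not randomized, or if the calibrated prediction may not depend on the test response.
\end{abstract}

\section{Introduction}

A prediction $W$ for a real-valued response $Y$ is \emph{calibrated} if $\Exp[Y\mid W]=W$ almost surely.
The appeal of this property lies in its frequency interpretation: over many cases that receive the same prediction, the responses average out to that prediction.
Histogram binning and isotonic calibration \citep{ZE02,WZ24} enforce the property on a holdout sample, but on new data they achieve it only approximately \citep{GPR20}.

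Exact statements become possible if the output is a set.
Venn and Venn-Abers predictors \citep{VSN04,VP14} return two predictions for a binary response, of which the one indexed by the true response is calibrated.
This idea has been extended to regression and general losses by \citet{LA24,LA25} and \citet{PV26}, and to predictive distributions by \citet{AGH25}.

Our starting point is the main result of \citet[Theorem~2.2]{GZ26}.
Suppose that $n$ calibration points and a test point $(X_{n+1},Y_{n+1})$ are exchangeable, and that a set $I_\alpha(X_{n+1})$ covers $Y_{n+1}$ with probability at least $1-\alpha$ given a $\sigma$-algebra $\A$.
From this set and an in-sample calibrated procedure, they construct a set $\C_{n+1,\alpha}$ for which there is a random variable $W$ with
\begin{equation}\label{eq:old}
\Exp[Y_{n+1}\mid W]=W\qquad\text{and}\qquad \Prob(W\in\C_{n+1,\alpha}\mid\A)\ge1-\alpha .
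\end{equation}
As in all Venn-type results, $W$ depends on $Y_{n+1}$ and is not observed.

In \eqref{eq:old}, only the coverage is conditional.
The calibration identity averages over the calibration set, whatever $\A$ is.
A user who calibrates once and then predicts many times therefore loses the frequency interpretation.
To retain it, one needs \emph{sample-conditional calibration},
\begin{equation}\label{eq:cond}
\Exp[Y_{n+1}\mid W,\cS]=W\quad\text{almost surely},
\end{equation}
where $\cS$ consists of all training and calibration data.
The difference is already visible with a single bin, as \citet[Appendix~E]{GPR20} pointed out.
For iid $\mathrm{Be}(1/2)$ responses with sum $T$, the Venn interval is $[T/(n+1),(T+1)/(n+1)]$.
It can contain a solution of \eqref{eq:cond} with conditional probability one only if it contains $1/2$, which happens with probability $O(n^{-1/2})$.
\citet{GZ26} meet the same issue in their insurance study, where at level $\alpha=0.01$ the claim frequency of the test set falls outside the averaged endpoints.

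In this paper, we construct intervals that cover an exact solution of \eqref{eq:cond}.
For isotonic calibration on iid data with responses in $[0,1]$, the result reads as follows.
With probability at least $1-\delta$ over the calibration set, our interval $\C_{n+1}$ satisfies
\begin{equation}\label{eq:intro}
\Prob(W\in\C_{n+1}\mid\cS)=1,\qquad
\Exp[w(\C_{n+1})\mid\cS]=O\left(\sqrt{\frac{\log(n/\delta)}{n}}\right),
\end{equation}
where $w$ denotes width.
Nothing is assumed about the regression function, the noise or the base model.
The general theorem allows exchangeable data, unbounded responses, and any in-sample calibrated procedure whose sublevel sets form a VC class.
Its assumptions go beyond those behind \eqref{eq:old} in two respects, and we show by example that neither can simply be dropped.

For $\delta\le1/n$, we prove that no method improves on the width in \eqref{eq:intro} by more than a constant factor.
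This width is much smaller than the estimation error $n^{-1/3}$ of isotonic regression.
We show that passing the cube-root rate requires both a randomized interval and a target $W$ that depends on $Y_{n+1}$.

Several earlier works condition on the calibration set.
\citet{V12} does so for the coverage of conformal prediction sets.
Using such sets in \eqref{eq:old} changes $\A$, but leaves the calibration identity as it is.
\citet{GPR20} give sample-conditional confidence intervals for the means of $K$ bins, with widths of order $\sqrt{K/n}$ up to logarithms.
\citet{LA25} and \citet{RBRS26} bound the calibration error of the fitted predictor, which gives approximate calibration.

The closest results are those of \citet{BGHN23} and \citet{RSBRW25}.
The former study how far a prediction must be moved, using the response, to become calibrated.
The latter show that isotonic regression has cutoff calibration error $O(n^{-1/2})$.
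For binary responses, the two together yield a solution of \eqref{eq:cond} at mean distance $O(n^{-1/2})$ from the isotonic fit.
However, which predictions move, and how far, depends on the unknown distribution.
Markov's inequality then gives width $O(n^{-1/2}/\delta)$ at error level $\delta$, which is vacuous for $\delta\le n^{-1/2}$.
Our main technical contribution is an observable radius that accommodates the required moves for all plausible distributions at once.

Section~\ref{sec:main} states the main theorem, and Section~\ref{sec:method} describes the construction.
Section~\ref{sec:width} contains the lower bounds, and Section~\ref{sec:disc} discusses limitations.
The proofs are collected in the appendices.

\section{Sample-conditional calibrated confidence intervals}\label{sec:main}

We use the notation of \citet{GZ26}.
Covariates take values in a standard Borel space $\X$.
We observe a training set $\cS_1$, a calibration set $\cS_2=\{(X_i,Y_i)\}_{i=1}^n$ with empirical distribution $\Prob_n$, and a test covariate $X_{n+1}$.
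We write $\cS=(\cS_1,\cS_2)$, and $|J|$ for the length of an interval $J$.
The probability space is assumed to carry auxiliary uniform variables that are independent of the data.

\subsection{In-sample calibration and VC classes}

Let $G$ be an \emph{in-sample calibrated procedure}, which may depend on $\cS_1$.
This means that $f=G(\Prob_n,\cdot)$ takes only the values $f(X_1),\ldots,f(X_n)$, and that each value $v$ is the average of those $Y_i$ for which $f(X_i)=v$.
We restrict the complexity of $G$ as follows.

\begin{assumption}\label{as:vc}
There is a class $\cH$ of subsets of $\X$, depending only on $\cS_1$ and of VC dimension at most $d$, that contains $\{x:G(\Prob_n,x)\le t\}$ for every calibration set and every $t\in\R$.
\end{assumption}

As is customary, we take suprema over $\cH$ to be measurable.

\begin{example}
Isotonic calibration of an arbitrary model $\fhat$ trained on $\cS_1$ satisfies \ref{as:vc} with $d=1$, regardless of the number of blocks.
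Indeed, the sublevel sets of the right-continuous fit have the form $\{\fhat<c\}$ and are therefore nested.
Histogram binning with $K$ bins chosen from $\cS_1$ has $d\le K$.
Isotonic calibration of a linear score on $\R^k$ has $d\le k+1$, even if the score is itself fitted on $\cS_2$.
\end{example}

\subsection{Main result}

Fix an integer $m\ge1$. We make two assumptions on the data.

\begin{assumption}\label{as:exch}
The pairs $\{(X_i,Y_i)\}_{i=1}^{n+m}$ are exchangeable and independent of $\cS_1$.
\end{assumption}

\begin{assumption}\label{as:mom}
$\Exp|Y_1|<\infty$.
\end{assumption}

The points with index above $n+1$ need not be observed, so for iid data one can always take $m=n$.
For $\delta\in(0,1)$, set
\begin{equation}\label{eq:eta}
\Lambda=(2d+2)\log(n+m+1)+\log\frac8\delta,\qquad
\eta=\sqrt{\frac{\Lambda}{n}}+\sqrt{\frac{\Lambda}{m}} .
\end{equation}
Let $I$ be a compact interval of positive length that is computed from $\cS$ and contains $Y_1,\ldots,Y_n$.
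We measure the part of the response distribution outside $I$ by
\[
\tau=\Exp\left[\left(1+\frac{\dist(Y_{n+1},I)}{|I|}\right)\one\{Y_{n+1}\notin I\}\,\middle|\,\cS\right].
\]
Algorithm~\ref{alg} in Section~\ref{sec:method} returns an interval $\C_{n+1}$ with center $G(\Prob_n,X_{n+1})$ and width at most $4|I|$.
The following theorem, proved in Appendix~\ref{app:main}, describes its properties.

\begin{thm}\label{thm:main}
Suppose that Assumptions \ref{as:vc}--\ref{as:mom} hold and that $\eta\le1/16$.
There exist an event $E$ with $\Prob(E\mid\cS_1)\ge1-\delta$ and an integrable random variable $W$ such that, almost surely,
\begin{enumerate}
\item[(i)] $\Exp[Y_{n+1}\mid W,\cS]=W$;
\item[(ii)] on $E$, either $W\in\C_{n+1}$ or $W=Y_{n+1}\notin I$;
\item[(iii)] $\Exp[w(\C_{n+1})\one_E\mid\cS]\le c_0\,\eta\,|I|$, where $c_0$ is a universal constant.
\end{enumerate}
If the pairs are iid and $m=n$, then $E$ and $W$ can be chosen so that $E$ is determined by $\cS$ and, in addition,
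\begin{enumerate}
\item[(iv)] $\Prob(W\in\C_{n+1}\mid\cS)=1$ on $E\cap\{\tau\le\eta^2\}$.
\end{enumerate}
\end{thm}

If $\eta>1/16$, we report $\C_{n+1}=I$, for which (i)--(iii) hold trivially with $W=Y_{n+1}$.
Taking $I=[0,1]$, so that $\tau=0$, gives \eqref{eq:intro}.
For any response distribution, exchangeability gives $\Prob(Y_{n+1}\notin I)\le2/(n+1)$, and so
\[
\Prob(W\in\C_{n+1})\ge1-\delta-\frac{2}{n+1}.
\]

Since (ii) is a pathwise statement, conditional coverage is inherited from prediction sets, as in \eqref{eq:old}.
If $\Prob(Y_{n+1}\in I_\alpha(X_{n+1})\mid\A)\ge1-\alpha$, then
\[
\Prob\Big(W\in\C_{n+1}\cup\big(I_\alpha(X_{n+1})\setminus I\big)\,\Big|\,\A\Big)\ge1-\alpha-\Prob(E^c\mid\A).
\]
The added set is empty whenever $I$ contains the prediction set.
In the iid case, the last term is at most $\delta$ for $\A=\sigma(\cS_1,X_{n+1})$, and it vanishes on $E$ if $\A\supseteq\sigma(\cS)$.

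Part (i) restores the frequency interpretation.
In the iid case, apply the construction to a sequence of test points, with the same $\cS$ and fresh randomization.
The resulting pairs $(W_j,Y_j)$ are iid given $\cS$.
Hence the running average of $(Y_j-W_j)\varphi(W_j)$ tends to zero almost surely, for every bounded measurable $\varphi$.

\begin{rem}
\citet{GZ26} need only $m=1$ and no VC condition.
A width bound under \eqref{eq:cond} is impossible in that generality.
If the $n+1$ points are a random ordering of a fixed list, then $\cS$ determines $Y_{n+1}$, and \eqref{eq:cond} forces $W=Y_{n+1}$.
Next, let $X$ be nonatomic, let $Y\sim\mathrm{Be}(1/2)$, and let $G$ return $Y_i$ at $X_i$ and $\min_iY_i$ elsewhere.
This procedure is in-sample calibrated and predicts $0$ with probability $1-2^{-n}$.
Every calibrated $W$ lies in $[0,1]$ and has mean $1/2$, so no short interval around this prediction covers $W$ with high probability.
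\end{rem}

\section{Methodology for sample-conditional intervals}\label{sec:method}

On new data, the residuals in a level set of $f$ no longer sum to zero.
We repair this by moving a few points with residuals of the appropriate sign into that level set.
A point can only be moved to a value inside its own interval, so a random fraction of the test points receives a wider interval.
The algorithm uses the observed residuals to decide how many points are widened, and by how much.

\subsection{Construction of the random radius}\label{subsec:radius}

Rescale the responses and $f$ so that $I=[0,1]$.
Let $Q$ be the empirical distribution of the pairs $(f(X_i),Y_i)$, whose coordinates we denote by $(V,Y)$.
Let $v_1<\dots<v_K$ be the values of $f$, and put $q_k=Q(V=v_k)>0$.
We write $Q[\psi;A]=\int_A\psi\,dQ$, and we keep the symbol of a measure when it is extended by auxiliary randomization.
In-sample calibration then reads
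\begin{equation}\label{eq:Qcal}
Q[Y-V;V=v_k]=0,\qquad k=1,\ldots,K.
\end{equation}

A point with $V=v_k$ is assigned the \emph{position}
\begin{equation}\label{eq:pos}
Z=v_k+q_1+\dots+q_{k-1}+Uq_k\in[0,2),
\end{equation}
where $U$ is an independent uniform variable on $[0,1)$.
For an interval $J$, define
\[
p(J)=Q(Z\in J),\qquad a(J)=Q[(Y-V)_+;Z\in J].
\]
The length of $J$ controls both mass and predicted values:
\begin{equation}\label{eq:geom}
p(J)\le|J|,\qquad\text{and}\qquad |V-V'|\le|J|\ \text{ for any two points with positions in }J.
\end{equation}

Let $\eps\le1/8$ be a power of two.
A \emph{dyadic interval} is an interval of length at least $\eps$ obtained from $[0,2)$ by repeated halving into half-open intervals.
Those of length $\eps$ are called \emph{cells}.
For $g=0,1,\ldots$, call a dyadic interval $J$ \emph{$g$-active} if
\[
\sqrt{a(J)}\ge\lambda_g|J|,\qquad\text{where }\lambda_g=80\cdot2^g .
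\]
Let $J_g(z)$ be the longest $g$-active interval containing $z$, or the cell containing $z$ if there is none.
Let $g^\star(z)$ be the first $g$ for which there is none.
This selection of maximal dyadic intervals is modeled on the stopping-time decomposition of \citet{CZ52}.
Finally, set
\[
r(J)=\min\left\{2,\ |J|+\frac{3200\,|J|^2}{p(J)}\right\}.
\]
Intervals with $p(J)=0$ contain no positions and are ignored throughout.

\begin{algorithm}[ht]
\caption{Sample-conditional calibrated confidence interval}\label{alg}
\begin{algorithmic}[1]
\Require Calibration set $\cS_2$, fit $f=G(\Prob_n,\cdot)$, interval $I$, tolerance $\eta\le1/16$, test point $X_{n+1}$.
\State Rescale $I$ to $[0,1]$. Let $\eps$ be the smallest power of two with $\eps\ge2\eta$.
\State Draw a position $Z$ for $V=f(X_{n+1})$ according to \eqref{eq:pos}.
\State Draw $\Gamma\in\{0,\ldots,g^\star(Z)\}$, giving probability $2^{-g-1}\eps/|J_g(Z)|$ to each $g<g^\star(Z)$ and the remaining probability to $g^\star(Z)$.
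\State Set $R_0=|J_\Gamma(Z)|$ if $\Gamma\ge1$, and $R_0=r(J_0(Z))$ if $\Gamma=0$.
\State Independently, set $R=2$ with probability $\eps$, and $R=R_0$ otherwise.
\Ensure In the original units, $\C_{n+1}=\big[f(X_{n+1})-R|I|,\ f(X_{n+1})+R|I|\big]$.
\end{algorithmic}
\end{algorithm}

The procedure $G$ is fitted only once.
After $p$ and $a$ have been tabulated on the $O(1/\eps)$ dyadic intervals, no refitting is needed for new test points.

\subsection{Transfer of calibration}

Theorem~\ref{thm:main} rests on the following deterministic result, which is proved in Appendix~\ref{app:transfer}.
The radius is built from $Q$ alone, yet it serves every measure $P$ close to $Q$.

\begin{prop}\label{prop:transfer}
Let $Q$ be a measure of mass at most one on $\{v_1,\ldots,v_K\}\times[0,1]$ that satisfies \eqref{eq:Qcal}, with all $q_k>0$.
Define $Z$ and $R$ as above.
Let $P$ be a measure of mass at most one on $\{v_1,\ldots,v_K\}\times\R$ such that
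\begin{equation}\label{eq:close}
\Big|\sqrt{P[\psi;Z\in J]}-\sqrt{Q[\psi;Z\in J]}\Big|\le\eps
\end{equation}
for every dyadic interval $J$ and every $\psi\in\{1,(Y-V)_+,(V-Y)_+\}$, and such that
\begin{equation}\label{eq:tail}
P[\dist(Y,[0,1])]\le\eps P[1].
\end{equation}
Then $P[R]\le12812\,\eps$.
Moreover, using one further uniform variable, one can define a finitely valued $W$ such that $|W-V|\le R$ holds $P$-almost everywhere and $P[Y-W;W=\beta]=0$ for every $\beta\in\R$.
\end{prop}

\subsection{Choice of the interval \texorpdfstring{$I$}{I}}

For unbounded responses, the sets of \citet[Section~3.3]{GZ26} become unbounded when coverage one is required.
Part (iv) of Theorem~\ref{thm:main} gives bounded intervals with conditional coverage one on $E$, provided that a moment bound is known.
Consider iid data, with $m=n$, $\delta=1/n$, fixed $d$, and $I=[-h,h]$.

If $\Exp|Y_1|^s\le b^s$ for some $s>2$, take $h=\max\{bn^{1/s},|Y_1|,\ldots,|Y_n|\}$.
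The integrand defining $\tau$ is at most $(|Y_{n+1}|/h)^s$, so $\tau\le1/n\le\eta^2$.
The width is $O_\Prob(n^{1/s-1/2}\sqrt{\log n})$.
If $\Exp e^{|Y_1|/b}\le2$, replace $bn^{1/s}$ by $b\log n$.
Then $\tau\le3/n\le\eta^2$, and the width is $O_\Prob(n^{-1/2}\log^{3/2}n)$.

For heavier tails one can use a shorter interval $I$, for instance one between two order statistics.
In that case $G$ is fitted to the points with $Y_i\in I$, and $Q$ gives mass $1/n$ to each of them.
The proof in Appendix~\ref{app:main} gives (i) and (ii) unchanged, and (iii) with $E$ replaced by $E\cap\{Y_{n+1}\in I\}$.

\section{Optimal width of sample-conditional intervals}\label{sec:width}

For the lower bounds, it suffices to consider iid data in $\R\times\{0,1\}$, with any training data counted among the $n$ observations.
A \emph{method} maps $\cS$, $X_{n+1}$ and independent randomization to a compact interval $\C$.
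It is \emph{$\delta$-valid} if, for every distribution of the data, there is a solution $W$ of \eqref{eq:cond} with $\Prob(W\in\C)\ge1-\delta$.
This asks for less than Theorem~\ref{thm:main} delivers.
Both results of this section are proved in Appendix~\ref{app:lower}.

\begin{thm}\label{thm:lower}
There is a universal $n_0$ with the following property.
If $n\ge n_0$ and $0<\delta\le1/n$, then every $\delta$-valid method satisfies
\[
\Exp[w(\C)]\ge\frac1{12}\min\left\{1,\sqrt{\frac{\log(1/\delta)}{n}}\right\}
\]
when $Y\sim\mathrm{Be}(1/2)$ is independent of $X$.
\end{thm}

With isotonic regression, $I=[0,1]$ and $m=n$, our method is $\delta$-valid and has expected width at most $\min\{4,c_0\eta+4\delta\}$.
Consequently, for $\delta\le1/n$, the minimax expected width is of exact order $\min\{1,\sqrt{\log(1/\delta)/n}\}$.
This holds for binary responses and for responses in $[0,1]$.

A confidence interval for the marginal mean attains the same width, but it ignores the covariates.
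Our intervals contain the isotonic fit.
They therefore satisfy, for a universal $M$,
\begin{equation}\label{eq:acc}
\Exp\big[\dist(\mu(X_{n+1}),\C)^2\big]\le Mn^{-2/3}
\quad\text{whenever }\mu(x)=\Exp[Y\mid X=x]\text{ is increasing}.
\end{equation}
This is the classical least squares rate for bounded monotone functions; see \citet[Theorem~2.7.5 and Chapter~3.4]{VW96}.
The next theorem shows what is needed to combine this accuracy with the optimal width.

\begin{thm}\label{thm:cube}
For every $M>0$ there are $c_M>0$ and $n_M$ with the following property.
Let $n\ge n_M$ and $\delta\le1/n$, and consider a $\delta$-valid method that satisfies \eqref{eq:acc}.
Suppose that
\begin{enumerate}
\item[(a)] $W$ can always be chosen conditionally independent of $Y_{n+1}$ given $(\cS,X_{n+1})$, or
\item[(b)] the method is not randomized.
\end{enumerate}
Then $\Exp[w(\C)]\ge c_Mn^{-1/3}$ for some distribution with increasing $\mu$.
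\end{thm}

Case (a) includes confidence intervals for $\Exp[Y_{n+1}\mid f(X_{n+1}),\cS]$, the target of \citet{GPR20}.
Case (b) includes every deterministic enlargement of a Venn-Abers interval.
Algorithm~\ref{alg} improves on both classes by a power of $n$.

\section{Discussion}\label{sec:disc}

Exact calibration can be made conditional on the observed sample, at a width comparable to that of a confidence interval for a single mean.
Our results concern rates.
The proof gives $c_0=2^{17}$, and the constants in Algorithm~\ref{alg} are far too conservative for ordinary sample sizes.
A practical version would need a sharper analysis.

We have proved optimality for bounded responses, fixed $d$ and $\delta\le1/n$.
This is the regime closest to the almost-sure guarantee of Venn-Abers predictors.
We have not determined the best width at larger error levels, or its optimal dependence on $d$ and on the tails of the response.

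\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We treat the two cases of the theorem together.
In the exchangeable case, let $\prob$ be the empirical distribution of $\{(X_i,Y_i)\}_{i=n+1}^{n+m}$, and let $\cG=\sigma(\cS,\prob)$.
In the iid case with $m=n$, let $\prob$ be the distribution of a single pair, and let $\cG=\sigma(\cS)$.
In both cases, $\prob$ is the conditional distribution of $(X_{n+1},Y_{n+1})$ given $\cG$.

Let $\mathcal R$ consist of the sets $(H\setminus H')\times T$, where $H,H'\in\cH$ and $T\subseteq\R$ is an interval.
Define the $\cG$-measurable event
\[
E=\left\{\big|\sqrt{\prob(A)}-\sqrt{\Prob_n(A)}\big|\le\eta\ \text{ for all }A\in\mathcal R\right\}.
\]

\begin{lem}
In both cases, $\Prob(E\mid\cS_1)\ge1-\delta$.
\end{lem}

\begin{proof}
Condition on $\cS_1$.
By Sauer's lemma, $\mathcal R$ picks out at most $(N+1)^{2d+2}$ subsets of any $N$ points.

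In the exchangeable case, condition also on the empirical distribution of all $n+m$ points.
The calibration points and the test points are then samples without replacement from this population.
Let $\pi$ be the population frequency of a set, and let $\widehat\pi$ be its frequency in a sample of size $k$.
By \citet[Theorems~1 and~4]{H63}, we have $\Prob(\widehat\pi\ge x)\le e^{-k\,\mathrm{kl}(x,\pi)}$ for $x\ge\pi$, and likewise for the lower tail.
Here $\mathrm{kl}$ is the Bernoulli Kullback--Leibler divergence, which is at least $(\sqrt x-\sqrt\pi)^2$.
Thus
\[
\Prob\Big(|\sqrt{\widehat\pi}-\sqrt\pi|>\sqrt{\Lambda/k}\Big)\le2e^{-\Lambda}.
\]
A union bound over the subsets and the two samples bounds the probability of $E^c$ by $4(n+m+1)^{2d+2}e^{-\Lambda}\le\delta$.

In the iid case, we use the relative deviation inequalities of Vapnik and Chervonenkis in the form proved by \citet[Section~3]{CGM19}.
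They state that, for a class that picks out at most $\Pi$ subsets of any $2n$ points, each of
\[
\prob(A)-\Prob_n(A)\le t\sqrt{\prob(A)}\qquad\text{and}\qquad
\Prob_n(A)-\prob(A)\le t\sqrt{\Prob_n(A)}
\]
holds for all $A$ in the class with probability at least $1-4\Pi e^{-nt^2/4}$.
For $t=\eta=2\sqrt{\Lambda/n}$, this probability is at least $1-\delta/2$.
The two inequalities together imply $E$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Condition on $\cG$, suppose that $E$ holds, and rescale so that $I=[0,1]$.
Let $P$ be the image under $(x,y)\mapsto(f(x),y)$ of the restriction of $\prob$ to $\X\times I$.
Then \eqref{eq:tail} holds trivially.

We verify \eqref{eq:close}.
As $f$ takes finitely many values, the preimage of an interval under $f$ is a difference of two sublevel sets.
Hence $|\sqrt{P(A)}-\sqrt{Q(A)}|\le\eta$ whenever $A$ is a product of two subintervals of $[0,1]$.
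Let $\phi_J(v)$ be the probability that a point with $V=v$ has its position in $J$.
The values $v_k$ with $\phi_J(v_k)>0$ are consecutive, and $\phi_J$ equals one at all of them except possibly the first and the last.
Every set $\{\phi_J>t\}$ therefore consists of consecutive values.
It follows that
\[
(y-v)_+\phi_J(v)=\int_0^1\!\!\int_0^1\one\{\phi_J(v)>t,\ v\le u\}\,\one\{y>u\}\,dt\,du
\]
is an average of indicators of products of intervals, say $A_{t,u}$.
The reverse triangle inequality in $L^2([0,1]^2)$, applied to $\sqrt{P(A_{t,u})}$ and $\sqrt{Q(A_{t,u})}$, bounds the left-hand side of \eqref{eq:close} by $\eta$ for $\psi=(Y-V)_+$.
The same argument applies to the other two choices of $\psi$.

In the iid case, if $\tau\le\eta^2$, we instead let $P$ be the image of the unrestricted measure $\prob$.
Each $\psi$ is at most $1+\dist(Y,I)$, so this increases $\sqrt{P[\psi;Z\in J]}$ by at most $\sqrt\tau\le\eta$.
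Thus \eqref{eq:close} still holds, since $\eps\ge2\eta$.
So does \eqref{eq:tail}, since $P[1]=1$ and $\tau\le\eps$.

On the part of the sample space described by $P$, let $W$ be given by Proposition~\ref{prop:transfer}.
Everywhere else, including on $E^c$, set $W=Y_{n+1}$.
This gives (ii) and (iv).
The construction in Appendix~\ref{app:transfer} consists of finitely many comparisons and arithmetic operations on integrals under $P$ and $Q$, so $W$ is measurable.

In the original units, Jensen's inequality on each value of $W$ gives $\Exp|W|\le\Exp|Y_{n+1}|<\infty$.
By construction, $\Exp[(Y_{n+1}-W)\one\{W\in B\}\mid\cG]=0$ for all Borel sets $B$.
Therefore $\Exp[Y_{n+1}\mid W,\cG]=W$, and (i) follows from the tower property.

Finally, both components of $\R\setminus I$ have empirical mass zero, so $\prob(Y\notin I)\le2\eta^2$ on $E$.
Using $R\le2$ and $\eps<4\eta$, we obtain on $E$ that
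\[
\Exp[w(\C_{n+1})\mid\cG]\le2|I|\big(12812\,\eps+4\eta^2\big)\le2^{17}\eta|I|,
\]
which proves (iii).
\end{proof}

\section{Proof of Proposition \ref{prop:transfer}}\label{app:transfer}

We may assume that $P[1]>0$.
Call an event $B$ a \emph{bin with value $\beta$} if $P[Y-\beta;B]=0$.
We will partition the space into finitely many bins such that $|\beta-V|\le R$ on each of them.
Then $W$ is defined as the value of the bin.

We start with some properties of the construction.
For each $g$, the intervals $J_g(z)$ form a partition $\cJ_g$ of $[0,2)$.
A $(g+1)$-active interval is also $g$-active.
Hence $\cJ_{g+1}$ refines $\cJ_g$, and $g<g^\star(z)$ holds if and only if $J_g(z)$ is $g$-active.
For large $g$, no interval is $g$-active.
The conditional probability of $\{\Gamma\ge g\}$ given $(V,Y,Z)$ depends only on $J_0(Z),\ldots,J_{g-1}(Z)$, so it is constant on $\{Z\in J\}$ for every $J\in\cJ_g$.
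Furthermore,
\begin{equation}\label{eq:meanlen}
\Exp\big[|J_\Gamma(Z)|\ \big|\ Z\big]\le\sum_{g\ge0}2^{-g-1}\eps+\eps=2\eps .
\end{equation}
Let $v_J^-$ and $v_J^+$ be the smallest and largest values $v_k$ whose positions can fall in $J$.
By \eqref{eq:geom}, we have $v_J^+-v_J^-\le|J|$.

\begin{lem}\label{lem:est}
Every $J\in\cJ_g$ satisfies
\begin{equation}\label{eq:est1}
P(Z\in J)\le2|J|,\qquad |P[Y-V;Z\in J]|\le(8\lambda_g+4)\eps|J|.
\end{equation}
If $J$ is also $g$-active, then
\begin{equation}\label{eq:est2}
\min\Big\{P[(Y-v_J^+)_+;Z\in J],\ P[(v_J^--Y)_+;Z\in J]\Big\}\ge0.9\,\lambda_g^2|J|^2 .
\end{equation}
\end{lem}

\begin{proof}
By \eqref{eq:geom}, \eqref{eq:close} and $\eps\le\min\{|J|,1/8\}$,
\[
P(Z\in J)\le(\sqrt{|J|}+\eps)^2\le(1+\sqrt\eps)^2|J|\le2|J|.
\]
The interval $[0,2)$ is neither a cell nor $g$-active, so $J$ has a dyadic parent.
This parent is not $g$-active, which gives $\sqrt{a(J)}\le2\lambda_g|J|$.
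By \eqref{eq:Qcal} and the independence of $U$, we also have $a(J)=Q[(V-Y)_+;Z\in J]$.
Thus the square roots of $P[(Y-V)_+;Z\in J]$ and $P[(V-Y)_+;Z\in J]$ both lie within $\eps$ of $\sqrt{a(J)}$.
The two integrals therefore differ by at most $2\eps(2\sqrt{a(J)}+2\eps)\le(8\lambda_g+4)\eps|J|$.

If $J$ is $g$-active, both integrals are at least $(\lambda_g-1)^2|J|^2$.
Replacing $V$ by $v_J^\pm$ lowers them by at most $|J|P(Z\in J)\le2|J|^2$.
Since $\lambda_g\ge80$, we have $(\lambda_g-1)^2-2\ge0.9\lambda_g^2$.
\end{proof}

For $J\in\cJ_g$, set
\[
M_{g,J}=\{Z\in J,\ \Gamma\ge g\},\qquad F_{g,J}=\{Z\in J,\ \Gamma=g\}.
\]
Let $U'$ be uniform on $[0,1]$ and independent of all other variables.
The next lemma gathers the whole calibration error of $M_{g,J}$ in a single event.

\begin{lem}\label{lem:bins}
For every $g$ and $J\in\cJ_g$, the event $M_{g,J}$ can be partitioned into finitely many bins and a remainder $A_{g,J}$, all determined by $(V,Y,Z,\Gamma,U')$, such that
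\begin{enumerate}
\item[(a)] $|\beta-V|\le|J_\Gamma(Z)|$ on every bin, where $\beta$ is its value;
\item[(b)] $A_{g,J}\subseteq F_{g,J}$ and $P(A_{g,J})\ge P(F_{g,J})/2$;
\item[(c)] $\Delta_{g,J}:=P[Y-v_J^-;A_{g,J}]$ satisfies $|\Delta_{g,J}|\le9\lambda_g\eps|J|$.
\end{enumerate}
\end{lem}

\begin{proof}
We first show that (a) and (b) imply (c).
Let $W'$ equal the value of the bin on each bin, and $v_J^-$ on the remainder.
Then $|W'-V|\le|J_\Gamma(Z)|$ on all of $M_{g,J}$, and
\[
\Delta_{g,J}=P[Y-W';M_{g,J}]=P[Y-V;M_{g,J}]+P[V-W';M_{g,J}].
\]
The first term is $P[Y-V;Z\in J]$ multiplied by the constant conditional probability of $\{\Gamma\ge g\}$.
By \eqref{eq:meanlen}, the second term is at most $2\eps P(Z\in J)$ in absolute value.
Now \eqref{eq:est1} gives $|\Delta_{g,J}|\le(8\lambda_g+8)\eps|J|\le9\lambda_g\eps|J|$.

We prove (a) and (b) by downward induction on $g$.
If $J$ is not $g$-active, then $\Gamma\le g$ on $\{Z\in J\}$.
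In that case we take $A_{g,J}=M_{g,J}=F_{g,J}$ and no bins.
This covers all large $g$.

Suppose that $J$ is $g$-active.
Then $M_{g,J}$ is the disjoint union of $F_{g,J}$ and the events $M_{g+1,J'}$, where $J'$ runs over the members of $\cJ_{g+1}$ contained in $J$.
Partition the latter events according to the induction hypothesis, and keep their bins.
By (c),
\begin{equation}\label{eq:demand}
\sum_{J'}|\Delta_{g+1,J'}|\le9\lambda_{g+1}\eps|J|=18\lambda_g\eps|J|.
\end{equation}
Put $F^+=F_{g,J}\cap\{Y>v_J^+\}$ and $F^-=F_{g,J}\cap\{Y<v_J^-\}$.
For every $v\in[v_J^-,v_J^+]$, inequality \eqref{eq:est2} yields
\begin{equation}\label{eq:supply}
\pm P[Y-v;F^\pm]\ge\frac{2^{-g-1}\eps}{|J|}\cdot0.9\,\lambda_g^2|J|^2=36\lambda_g\eps|J|.
\end{equation}
For each $J'$, let $F'=F^+$ if $\Delta_{g+1,J'}\le0$, and $F'=F^-$ otherwise.
Set
\[
t_{J'}=-\frac{\Delta_{g+1,J'}}{P[Y-v_{J'}^-;F']}\ge0 .
\]
By \eqref{eq:demand} and \eqref{eq:supply}, these numbers sum to at most $1/2$.
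We can therefore place consecutive disjoint intervals $T_{J'}$ of lengths $t_{J'}$ in $[0,1/2]$.
By the choice of $t_{J'}$, the event
\[
A_{g+1,J'}\cup\big(F'\cap\{U'\in T_{J'}\}\big)
\]
is a bin with value $v_{J'}^-$.
It satisfies (a) by \eqref{eq:geom}, because $J_\Gamma(Z)=J'$ on its first part and $J_\Gamma(Z)=J$ on its second part.
Let $A_{g,J}$ be the unused part of $F_{g,J}$.
It contains $F_{g,J}\cap\{U'>1/2\}$, so (b) holds.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:transfer}]
The events $M_{0,J}$ with $J\in\cJ_0$ partition the space.
Apply Lemma~\ref{lem:bins} to each of them.
Since $|J_\Gamma(Z)|\le R_0\le R$, the resulting bins meet our requirement, and only the remainders are left.
On $\{Z\in J\}$, the conditional probability of $\{\Gamma=0\}$ is $\eps/(2|J|)$ if $J$ is $0$-active, and $1=\eps/|J|$ otherwise.

Suppose that $r(J)<2$.
Then $p(J)>1600|J|^2\ge1600\eps^2$, so \eqref{eq:close} gives $P(Z\in J)\ge(39/40)^2p(J)\ge0.95\,p(J)$.
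Hence $P(A_{0,J})\ge0.95\,p(J)\eps/(4|J|)$.
Let $\beta$ be the $P$-mean of $Y$ on $A_{0,J}$.
By Lemma~\ref{lem:bins}(c),
\[
|\beta-v_J^-|=\frac{|\Delta_{0,J}|}{P(A_{0,J})}
\le\frac{720\,\eps|J|\cdot4|J|}{0.95\,p(J)\eps}\le\frac{3200|J|^2}{p(J)} .
\]
Thus $A_{0,J}$ is a bin with value $\beta$, on which $|\beta-V|\le r(J)=R_0$.

To handle the intervals with $r(J)=2$, let $N$ be the independent event of probability $\eps$ in Step~5 of Algorithm~\ref{alg}.
Remove $N$ from every bin constructed so far.
By independence, each remains a bin with the same value.
Form one last bin from $N$ and all remainders $A_{0,J}$ with $r(J)=2$, and let its value be its $P$-mean of $Y$.
On this bin $R=2$.
Its mass is at least $\eps P[1]$, so its value lies in $[-1,2]$ by \eqref{eq:tail} and Jensen's inequality.
The value is therefore within $R$ of $V$.
This completes the construction of $W$.

It remains to bound $P[R]$.
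The event $N$ contributes at most $2\eps$, and so does the term $|J_\Gamma(Z)|$, by \eqref{eq:meanlen}.
Since $P(Z\in J)\le2p(J)+2\eps^2$, we get
\[
P[R]\le4\eps+\sum_{J\in\cJ_0}\frac{\eps}{|J|}\big(2p(J)+2\eps^2\big)\min\left\{2,\frac{3200|J|^2}{p(J)}\right\}
\le4\eps+6404\,\eps\sum_{J\in\cJ_0}|J|\le12812\,\eps .\qedhere
\]
\end{proof}

\section{Proofs of results in Section \ref{sec:width}}\label{app:lower}

Write $(X,Y)$ for the test pair and $\C=[L,H]$.
A calibrated prediction for a binary response lies in $[0,1]$.
We may therefore project $L$ and $H$ onto $[0,1]$, which preserves validity and \eqref{eq:acc} and does not increase the width.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
We use a standard change of measure.
Fix the distribution of $X$, and let $Y\sim\mathrm{Be}(\theta)$ be independent of $X$.
The interval $\overline\C=[\Exp[L\mid\cS],\Exp[H\mid\cS]]$ is a function of $\cS$ that does not depend on $\theta$.
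By \eqref{eq:cond}, we have $\Exp_\theta[W\mid\cS]=\theta$.
Since $L-\one\{W\notin\C\}\le W\le H+\one\{W\notin\C\}$, it follows that $\Exp_\theta[\dist(\theta,\overline\C)]\le\delta$.

Put $t=(1-\delta^{1/(4n)})^{1/2}$ and $\theta_\pm=(1\pm t)/2$.
The inequality $1-e^{-x}\ge\min\{x,1\}/2$ gives
\[
t\ge\frac13\min\left\{1,\sqrt{\frac{\log(1/\delta)}{n}}\right\}.
\]
By Markov's inequality, the event $A_\pm=\{\dist(\theta_\pm,\overline\C)>t/4\}$ has probability at most $4\delta/t$ under $\theta_\pm$.
The likelihood ratio of the sample for $1/2$ against $\theta_\pm$ has second moment $(1-t^2)^{-n}=\delta^{-1/4}$ under $\theta_\pm$.
For $n\ge3$, the Cauchy--Schwarz inequality therefore yields
\[
\Prob_{1/2}(A_\pm)^2\le4\delta^{3/4}/t\le12n^{-1/4}.
\]
For large $n$, both probabilities are at most $1/4$.
Outside $A_+\cup A_-$ we have $w(\overline\C)\ge t/2$.
Hence $\Exp_{1/2}[w(\C)]=\Exp_{1/2}[w(\overline\C)]\ge t/4$.
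\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cube}]
Let $K=\lfloor\kappa n^{1/3}\rfloor$, where $\kappa\in(0,1/4]$ will depend only on $M$.
Set $\gamma=1/(6K)$ and $\rho=\sqrt{K/n}$.
For large $n$, we have $\rho\ge\sqrt{\kappa/2}\,n^{-1/3}$.
Divide $[1/4,3/4)$ into consecutive intervals $B_1,\ldots,B_K$ of length $3\gamma$.
Let $X$ be uniform on $\{1,\ldots,K\}$, and let $\mu(k)=\theta_k$ lie in the middle third of $B_k$, so that $\mu$ is increasing.
We write $\Exp_\theta$ for expectation at a fixed $\theta=(\theta_1,\ldots,\theta_K)$.
The symbols $\Exp$ and $\Prob$ also average over independent $\theta_k$, uniform on these middle thirds.
It suffices to bound $\overline w=\Exp[H-L]$ from below.

The quantity $T_k=\Exp_\theta[L\mid\cS,X=k]$ is a statistic, as it does not depend on $\theta$.
We first show that it cannot estimate $\theta_k$ too well.
Fix the other coordinates of $\theta$, and let $\pi_t$ be the probability mass function of $\cS$ when $\theta_k=t$.
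The Fisher information for $t$ is $n/(Kt(1-t))\le16/(3\rho^2)$.
By Cauchy--Schwarz, $\sum_z|\partial_t\pi_t(z)|\le4/(\sqrt3\rho)$.
Integrating over the range of $\theta_k$ gives $\sum_z\sup_t\pi_t(z)\le1+4\gamma/(\sqrt3\rho)$.
As $36K^3\le n$, we have $1/\gamma\le1/\rho$, and so
\[
\Prob(|T_k-\theta_k|\le s)\le\frac{2s}{\gamma}\sum_z\sup_t\pi_t(z)\le\frac{7s}{\rho}.
\]
In particular,
\begin{equation}\label{eq:anti}
\Prob(|T_X-\theta_X|>\rho/14)\ge1/2 .
\end{equation}

Next, fix $\theta$ and a corresponding $W$.
Put $D=\dist(\theta_X,\C)$ and $\xi=H-L+\one\{W\notin\C\}$, so that $|W-L|\le\xi$ and $|W-\theta_X|\le D+\xi$.
By \eqref{eq:cond},
\begin{equation}\label{eq:bk}
b_k:=\frac{\theta_k-\Exp_\theta[W\mid\cS,X=k]}{K}
=\Exp_\theta\Big[(Y-W)\big(\one\{X=k\}-\one\{W\in B_k\}\big)\,\Big|\,\cS\Big].
\end{equation}
For every $\cS$-measurable set $\mathcal K$ of indices, the triangle inequality gives
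\begin{equation}\label{eq:T}
\Exp_\theta\big[|T_X-\theta_X|\one\{X\in\mathcal K\}\big]\le\Exp_\theta\Big[\sum_{k\in\mathcal K}|b_k|\Big]+\Exp_\theta[\xi].
\end{equation}

\paragraph{Case (a).}
By conditional independence, $Y$ can be replaced by $\theta_X$ in \eqref{eq:bk}.
Therefore
\[
\sum_k|b_k|\le2\Exp_\theta\big[|W-\theta_X|\one\{W\notin B_X\}\mid\cS\big].
\]
If $W\notin B_X$, then $D+\xi\ge\gamma$.
Considering the cases $D\le\xi$ and $D>\xi$ shows that then $D+\xi\le2\xi+4D^2/\gamma$.
Hence \eqref{eq:T} yields
\[
\Exp_\theta|T_X-\theta_X|\le5\big(\Exp_\theta[H-L]+\delta\big)+48K\,\Exp_\theta[D^2].
\]
Averaging over $\theta$ and using \eqref{eq:acc} and \eqref{eq:anti}, we find that
\[
\rho/28\le5(\overline w+\delta)+48\kappa Mn^{-1/3}.
\]
For small enough $\kappa$, the last term is at most $\rho/56$.
Since $\delta\le1/n$, the claim follows.

\paragraph{Case (b).}
Given $\cS$, the method assigns a fixed interval $\C_k$ to $X=k$.
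Let $\mathcal K$ be the set of indices $k$ such that $\C_k\subseteq B_k$ and no other $\C_j$ meets $B_k$.
For $k\in\mathcal K$, the two indicators in \eqref{eq:bk} agree on $\{W\in\C\}$.
Thus $\sum_{k\in\mathcal K}|b_k|\le2\Prob_\theta(W\notin\C\mid\cS)$, and \eqref{eq:T} gives
\begin{equation}\label{eq:iso}
\Exp\big[|T_X-\theta_X|\one\{X\in\mathcal K\}\big]\le\overline w+3\delta .
\end{equation}
Put $s_j=\dist(\theta_j,\C_j)+w(\C_j)$, so that $\C_j\subseteq[\theta_j-s_j,\theta_j+s_j]$.
If $s_j<\gamma$, this last interval lies in $B_j$.
Otherwise, it meets at most $2s_j/(3\gamma)+2\le3s_j/\gamma$ of the sets $B_k$.
Every $B_k$ with $k\notin\mathcal K$ is met by an interval of the second kind.
Consequently,
\[
\Prob(X\notin\mathcal K)\le\frac3\gamma\Exp[s_X]\le18K\big(\overline w+\sqrt M\,n^{-1/3}\big).
\]
We may assume that $\overline w\le n^{-1/3}$.
The right-hand side is then at most $1/4$ for small enough $\kappa$.
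Now \eqref{eq:anti} and \eqref{eq:iso} give $\overline w+3\delta\ge\rho/56$, and the claim follows.
\end{proof}

\end{document}
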